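# Shallow Multiscale Networks for Green's Functions on a Uniform Grid: A Square-Root Saving and Scaling Trade-offs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiscale networks for Green's functions use neurons $\varepsilon^\alpha\sigma(\cdot/\varepsilon^\beta)$. We study one-hidden-layer tanh networks that must be accurate only at the nodes of a uniform grid of spacing $h=\varepsilon$, in dimension $d\ge2$. We show that $h^{-(d-1)/2-o(1)}$ neurons with polynomially bounded weights reproduce the off-diagonal nodal values of the Green's function to any polynomial accuracy. This holds for smooth coefficients away from the boundary, and for the Laplacian on the whole cube. The same width gives a uniform preconditioner for bounded measurable coefficients on the cube. The exponent is half the ridge-function exponent $d-1$ of the continuum.

We also prove two lower bounds. For $\alpha\le 2-d$ and $\beta\ge1$, and up to arbitrarily small powers of $h$, they identify the optimal width exponent as $\max\{d-\beta,\alpha+d-1\}$ whenever this number is at least $(d-1)/2$. In the plane, with output weights bounded by one and arbitrary inner weights, the least width is $h^{-1/2+o(1)}$.

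**Key words.** Green's function, multiscale neural networks, ridge functions, lower bounds, preconditioning

**AMS subject classifications.** 41A25, 41A30, 65N80, 68T07

## 1. Introduction

A neural approximation of a Green's function can be reused for every source term. Such approximations have been trained from the equation [17], fitted to input–output pairs [3], and built greedily from shallow dictionaries [12]. The main difficulty is the diagonal singularity. One response is to subtract it analytically [6], and another is to give the network several scales.

Hao, Li, Xi, Xu and Yang [10] take the second route. They analyze networks of the form

$$
\phi(x,y)=\frac{\varepsilon^\alpha}{N_1}\sum_{i=1}^{N_1}a_i\,\sigma\Big(\frac{w_i\cdot(x,y)+b_i}{\varepsilon^\beta}\Big)+\frac1{N_2}\sum_{i=N_1+1}^{N_1+N_2}a_i\,\sigma\big(w_i\cdot(x,y)+b_i\big),\tag{1.1}
$$

where $\varepsilon$ is the scale at which the singularity is resolved. Under Barron-type hypotheses, they obtain a solution error $O(\varepsilon)$ with $O(\varepsilon^{2(\alpha-3)}+\varepsilon^{-2})$ parameters. They note that the best $\alpha$ and $\beta$ are linked, fix $\beta=1$, and select $\alpha=2-d$ heuristically. For this value their count is $O(\varepsilon^{-2d-2})$. They ask for a constructive analysis and propose preconditioning as an application. In the sequel [18], preconditioners are assembled by evaluating the network at pairs of mesh nodes, and the scaling exponents are trained.

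We ask how far the width can be reduced, and at what cost in $\alpha$ and $\beta$. There is a classical obstacle. Sums of $N$ ridge functions approximate the unit ball of $H^r$ no faster than $N^{-r/(d-1)}$, whatever their profiles [13, 8]. Consequently, a shallow integral kernel as accurate as linear finite elements of size $h$ needs at least $ch^{-(d-1)}$ neurons (Remark 3.9). In quadrature and preconditioning, however, only nodal values are used. We show that on a uniform grid the exponent can then be halved.

The mechanism is simplest in the plane. On an $n\times n$ grid, a bump with a radius of $R$ cells can be built from about $n/R$ plane waves. It can also be built one row at a time. At the nodes, the part of the bump in row $p$ is a function of the single linear form $z_2+Cn(z_1-p)$, so about $R$ steep ridge functions suffice. The smaller of $n/R$ and $R$ never exceeds $\sqrt n$. The most expensive scale in this construction is thus $|x-y|\approx\sqrt h$, midway between the two scales of (1.1).

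Write $N$ for the width, $V$ for the sum of the absolute output weights, and $W$ for a bound on the inner weights. We consider the two problems of Section 2.2: reproducing nodal values of the Green's function, and preconditioning on the cube. Up to factors $h^{\pm\eta}$ with $\eta>0$ arbitrary, we prove the following.

- **Construction (Theorem 3.3).** For each $1\le S\le h^{-(d-1)/2}$, both problems are solved with $N=h^{1-d}/S$ and $W=S/h$. One can take $V=h^{2-d}$ if $d\ge3$, and $V=S$ if $d=2$.
- **Lower bounds (Theorem 3.6).** Every solution satisfies $NV\ge h^{1-d}$. If $V$ is polynomially bounded, it also satisfies $NW\ge h^{-d}$.
- **Scaling exponents (Corollary 3.7).** For $\alpha\le2-d$ and $\beta\ge1$, the optimal width exponent is $\max\{d-\beta,\alpha+d-1\}$ whenever this is at least $(d-1)/2$. For example, with $d=3$ and $\alpha=-1$, the width is $h^{-2}$ at $\beta=1$ and $h^{-1}$ at $\beta=2$. No larger $\beta$ improves on that.

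At $\beta=1$ we recover only the familiar exponent $d-1$. To our knowledge, the gain for $\beta>1$ and the matching trade-offs are new.

Several ingredients are classical. Lemma 3.1 is a discretized plane-wave expansion in the tradition of [16, 5]; see [2] for a recent deterministic construction. Packing integer coordinates into one linear form is Kronecker substitution [7], and thin slabs were used for memorization in [1]. The reduction to integer weights in Lemma 3.5 follows [15], and its Fejér-kernel count is a standard device [14].

Section 2 states the problems and collects kernel estimates. Section 3 contains the construction, the lower bounds and their consequences. Section 4 describes what remains open.

## 2. Preliminaries

### 2.1. Notations

1. The dimension $d\ge2$ is fixed, $h=1/n$, and $D_h=D\cap h\mathbb Z^d$ for a set $D$. The integer $n$ is always sufficiently large. Constants may depend on the equation and on fixed exponents such as $K$ and $\eta$, but not on $h$ or the network.
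2. We write $e(t)=e^{2\pi it}$ and $\hat f(\xi)=\int f(t)e(-\xi\cdot t)\,dt$.
3. We fix $\vartheta\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$. For a vector $u$ of any length, $\vartheta(u)=\prod_i\vartheta(u_i)$.

**Definition 2.1.** For $1\le W\le\infty$, the class $\mathcal M(N,V,W)$ consists of the networks

$$
\phi(x,y)=\sum_{i=1}^Nc_i\tanh(v_i\cdot x+w_i\cdot y+b_i),\qquad \sum_i|c_i|\le V,\quad |v_i|_\infty,|w_i|_\infty,|b_i|\le W.
$$

Let $\varepsilon=h$, $\sigma=\tanh$ and $\alpha\le0\le\beta$. A network (1.1) with parameters in $[-1,1]$ belongs to $\mathcal M(N_1+N_2,2h^\alpha,h^{-\beta})$. Conversely, every member of $\mathcal M(N,h^\alpha/2,h^{-\beta})$ has that form with $N_1=2N$: repeat its $i$-th neuron $\lceil 2N|c_i|h^{-\alpha}\rceil$ times and pad with zero neurons.

### 2.2. The model problems

Let $\Omega\subset(0,1)^d$ be open. Let $\mathcal L=-\nabla\cdot(\mathbf A\nabla)$, where $\mathbf A(x)$ is symmetric with eigenvalues in $[\lambda_0,\lambda_1]\subset(0,\infty)$. The Dirichlet Green's function $G$ is the kernel of $\mathcal L^{-1}:H^{-1}(\Omega)\to H_0^1(\Omega)$. We write $\mathbf\Phi=(\phi(x,y))_{x,y\in D_h}$.

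**Problem (G).** Assume one of the following:

- $\mathbf A$ is $C^\infty$ in $\Omega$, and $D$ is a nonempty open set with $\overline D\subset\Omega$;
- $\mathbf A=\mathbf I$ and $D=\Omega=(0,1)^d$.

Fix $K\ge2$. Find $\phi$ with $|\phi(x,y)-G(x,y)|\le h^K$ for all distinct $x,y\in D_h$.

No mollifier is needed, because distinct nodes are at least $h$ apart.

**Problem (P).** Let $D=\Omega=(0,1)^d$, and let $\mathbf A$ be merely measurable. Let $\mathbf B$ be the Dirichlet stiffness matrix of linear elements on the Kuhn triangulation of the grid. Find $\phi$ such that $\mathbf\Phi$ is symmetric and

$$
\tfrac12\lambda_0\,\mathbf B^{-1}\preceq\mathbf\Phi\preceq2\lambda_1\,\mathbf B^{-1}.
$$

Let $\mathbf B_0$ be the stiffness matrix for $\mathbf A=\mathbf I$. It is $h^{d-2}$ times the $(2d+1)$-point matrix with diagonal entries $2d$. Thus

$$
\lambda_0\mathbf B_0\preceq\mathbf B\preceq\lambda_1\mathbf B_0,\qquad \mathbf B_0\preceq4d\,h^{d-2}\,\mathbf I.\tag{2.1}
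$$

### 2.3. Kernel estimates

**Lemma 2.2.** Let $\mathbf A$ be smooth, let $\chi\in C_c^\infty(\Omega)$, and put $g(x,t)=\chi(x)\chi(x-t)G(x,x-t)$. For $t\ne0$,

$$
|\partial_x^{\gamma'}\partial_t^\gamma g(x,t)|\le C_{\gamma,\gamma'}|t|^{2-d-|\gamma|},\tag{2.2}
$$

with an extra factor $1+|\log|t||$ when $d=2$ and $\gamma=0$. Uniformly over $x$ with $\chi(x)=1$, for small $\tau>0$ and large $|\xi|$,

$$
|\partial_{t_1}^3g(x,\tau e_1)|\ge c\tau^{-1-d},\qquad \Big|\int g(x,t)e(-\xi\cdot t)\,dt\Big|\ge c|\xi|^{-2}.\tag{2.3}
$$

*Proof.* We use two standard facts.

First, $\mathcal L$ has a pseudodifferential parametrix in $\Omega$ [11, §18.1]. Its kernel differs from $G$ by a smooth function, by ellipticity of $\mathcal L_x+\mathcal L_y$. The Fourier transform of $g$ in $t$ is therefore a symbol in $S^{-2}$. For large $\xi$ it equals $\chi(x)^2/(4\pi^2\xi^T\mathbf A(x)\xi)$ modulo $S^{-3}$. This gives the second part of (2.3).

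Second, the kernel of a symbol in $S^m$ has derivatives $\partial_x^{\gamma'}\partial_t^\gamma$ of size $O(|t|^{-d-m-|\gamma|})$ whenever $d+m+|\gamma|>0$ [19, Ch. VI, §4]. This gives (2.2), where the logarithmic case follows by integrating the gradient bound. It also shows that the third $t$-derivatives of $g$ differ by $O(|t|^{-d})$ from those of the frozen-coefficient fundamental solution. Along $t=\tau e_1$, that solution is $c(x)\tau^{2-d}$, or $-c(x)\log\tau$ plus a constant, with $c(x)$ bounded below. This gives the first part of (2.3). ∎

**Definition 2.3.** A family of smooth real functions $k=k_n(x,z)$ is *admissible* if it is supported in $[-2,2]^d\times[-2n,2n]^d$ and

$$
|\partial_x^{\gamma'}\partial_z^\gamma k(x,z)|\le C_{\gamma,\gamma'}\,h^{2-d}(\log n)(1+|z|)^{2-d-|\gamma|}\quad\text{for all }\gamma,\gamma'.
$$

**Lemma 2.4.** The values of $G$ prescribed in Problem (G), and the entries of $\mathbf B_0^{-1}$, are sums of at most $6^d$ terms

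$$
\pm k\big(x,\ (x-\mathbf Jy)/h-2nm\big).
$$

Here $k$ is admissible, $\mathbf J$ is a diagonal sign matrix, and $m\in\{-1,0,1\}^d$. The second argument always lies in $\mathbb Z^d\cap[-4n,4n]^d$.

*Proof.* In the first case of (G), take $\chi=1$ on $D$ and use the single term $k(x,z)=(1-\vartheta(z))g(x,hz)$.

On the cube, odd reflection writes both arrays as

$$
\sum_{\mathbf J}\det(\mathbf J)\,E\big((x-\mathbf Jy)/h\big),
$$

where $E$ is $2n$-periodic. Choose $\omega\in C_c^\infty((-\frac34,\frac34)^d)$, even in each variable, whose integer translates sum to $1$. Then $E$ is the periodization of $\omega(z/2n)E(z)$, and only $m\in\{-1,0,1\}^d$ contribute at our arguments.

For $G$, we have $E(z)=\Gamma(hz)$, where $\Gamma$ is the $2$-periodic Green's function. On $(-2,2)^d$ it differs from the fundamental solution by a smooth function. Hence $\vartheta(x/2)(1-\vartheta(z))\omega(z/2n)E(z)$ is admissible. The factor $1-\vartheta(z)$ changes no required value, because $x-\mathbf Jy\notin2\mathbb Z^d$ for distinct interior nodes.

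For $\mathbf B_0^{-1}$, we extend the Green's function of the discrete torus to real $z$ by

$$
E(z)=\frac{h^{2-d}}{(2n)^d}\sum_{0\ne\xi\in(2n)^{-1}\mathbb Z^d}\frac{\omega(\xi)\,e(\xi\cdot z)}{4\sum_i\sin^2\pi\xi_i}.
$$

Split the sum smoothly into dyadic ranges $|\xi|\approx1/R$, with $c\le R\le Cn$. By Poisson summation, each part is the $2n$-periodization of a function whose $\gamma$-th derivative is at most

$$
C_{\gamma,M}\,h^{2-d}R^{2-d-|\gamma|}(1+|z|/R)^{-M}\quad\text{for every }M.
$$

On the support of $\omega(z/2n)$ we have $\operatorname{dist}(z,2n\mathbb Z^d)\ge c|z|$. Summing over $R$ shows that $\vartheta(x/2)\omega(z/2n)E(z)$ is admissible. ∎

## 3. Multiscale Networks on a Grid

### 3.1. Approximation property

We first approximate a bump on a long box. One variable may range over the whole line at no cost.

**Lemma 3.1.** Fix $m$ and $\eta,K>0$. Let $F(s,u)$ be a real function from a family supported in $[-2,2]^{1+m}$, with derivatives of each order bounded uniformly. Let $L_1,\dots,L_m\ge1$ and $\Pi=\prod_iL_i$. There is a tanh network in $(s,u)$ that approximates $F$ within $n^{-K}$ on $\mathbb R\times\prod_i[-L_i,L_i]$. It has at most $n^\eta\Pi$ neurons, inner weights and biases at most $n^\eta$, and total output weight at most $C$.

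*Proof.* Choose a smooth even $\psi$ supported in $\frac12\le|\rho|\le2$, with $\sum_{\lambda\in2^{\mathbb Z}}\psi(\tau/\lambda)=1$ for $\tau\ne0$. Let $\mathcal T=\prod_i(8L_i)^{-1}\mathbb Z$. For $\rho\in\operatorname{supp}\psi$ and $|u_i|\le L_i$, Poisson summation gives

$$
\int F(s,u)e(-\tau s)\,ds=\frac{|\rho|^m}{8^m\Pi}\sum_{t\in\mathcal T}\hat F(\tau,\rho t)\,e(\rho t\cdot u).
$$

Indeed, the periods $8L_i/|\rho|$ are at least $4L_i$, so no other translate of $F$ meets the box. Put $\tau=\lambda\rho$ and invert the transform in $s$. This gives

$$
F(s,u)=\sum_{\lambda,t}\frac{\lambda}{8^m\Pi}\,g_{\lambda,t}(\lambda s+t\cdot u),\qquad \hat g_{\lambda,t}(\rho)=\psi(\rho)|\rho|^m\hat F(\rho\lambda,\rho t).\tag{3.1}
$$

Define $a_{\lambda,t}$ by $\hat a_{\lambda,t}(\rho)=\frac i\pi\sinh(\pi^2\rho)\,\hat g_{\lambda,t}(\rho)$. It is a real Schwartz function with mean zero. Each of its seminorms is at most $C_M(1+\lambda+|t|)^{-M}$, for every $M$. The Fourier transform of $\tanh'$ is $2\pi^2\rho/\sinh(\pi^2\rho)$, so

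$$
g_{\lambda,t}(r)=\int a_{\lambda,t}(b)\tanh(r-b)\,db.\tag{3.2}
$$

Both sides have the same derivative and vanish at infinity. Also, for large $M$,

$$
\sum_{\lambda,t}\frac\lambda\Pi(1+\lambda+|t|)^{-M}\le C.\tag{3.3}
$$

Fix a small $\delta>0$ and replace (3.2) by its Riemann sum of step $n^{-\delta}$. The $b$-derivatives of the integrand are bounded in $L^1$, uniformly in $r$, by seminorms of $a_{\lambda,t}$. By Poisson summation and (3.3), the total error is $O(n^{-M})$ for every $M$.

Now discard the terms with $\lambda<n^{-K-1}$ or $\max\{\lambda,|t|,|b|\}>n^\delta$. This adds an error $O(n^{-K-1})$ and leaves at most $C\Pi\,n^{(m+2)\delta}\log n$ neurons. Their total output weight is bounded by (3.3). Take $\delta<\eta/(m+2)$. ∎

On a lattice, the free variable $s$ can carry several coordinates at once.

**Proposition 3.2.** Let $k$ be admissible, let $\eta,K>0$, and let $1\le S\le n^{(d-1)/2}$. Put $V_S=S$ if $d=2$ and $V_S=h^{2-d}$ if $d\ge3$. There is a tanh network in $(x,z)$ that approximates $k$ within $n^{-K}$ for $x\in[0,1]^d$ and $z\in\mathbb Z^d\cap[-4n,4n]^d$. It has

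- at most $n^{d-1+\eta}/S$ neurons;
- inner weights at most $n^\eta S$ and biases at most $n^{1+\eta}S$;
- total output weight at most $n^\eta V_S$.

*Proof.* The cutoffs $\vartheta(z)$ and $\vartheta(z/R)-\vartheta(2z/R)$ give a decomposition

$$
k(x,z)=h^{2-d}\log n\sum_{R}R^{2-d}F_R(x,z/R),
$$

over dyadic $1\le R\le8n$. The $F_R$ are supported in $[-2,2]^d\times[-1,1]^d$ and have uniformly bounded derivatives. We apply Lemma 3.1 with $\eta/2$ in place of $\eta$. The number and the amplitudes of the pieces below are polynomial in $n$, so a sufficiently large accuracy exponent makes the total error at most $n^{-K}$.

*Coarse scales: $R^{d-1}\ge S$.* Take $s=z_1/R$. The variables $z_i/R$, $i\ge2$, have lengths $L_i=8n/R$, and the coordinates of $x$ have length $1$. This uses at most

$$
Cn^{\eta/2}(n/R)^{d-1}\le Cn^{d-1+\eta/2}/S
$$

neurons. The inner weights and biases are at most $n^{\eta/2}$, and the total output weight is at most $Ch^{2-d}\log n$.

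*Fine scales: $R^{d-1}<S$.* Here $R\le\sqrt n$. Put $j=\lfloor d/2\rfloor$ and define $Q$ by

$$
Q^j=S\,R^{2j+1-d}.\tag{3.4}
$$

We have $Q\ge R$, because $S\ge R^{d-1-j}$. We also have $Q\le n$. For odd $d$ this says $S\le n^{(d-1)/2}$, and for even $d$ it says $SR\le n^{d/2}$.

Write $z=(z',z_{j+1},z'')$, with $z'\in\mathbb Z^j$ and $z''\in\mathbb Z^{d-1-j}$. For $p\in\mathbb Z^j\cap[-R,R]^j$, set

$$
\ell_p(z)=z_{j+1}+\sum_{i=1}^j(8Q)^i(z_i-p_i),\qquad t_p(z)=(z_{j+1},\,z_1-p_1,\dots,z_{j-1}-p_{j-1})\in\mathbb Z^j.
$$

We claim that, for every $z\in\mathbb Z^d$,

$$
\mathbf 1_{\{z'=p\}}\,F_R(x,z/R)=F_R\Big(x,\frac pR,\frac{\ell_p(z)}R,\frac{z''}R\Big)\,\vartheta\Big(\frac{t_p(z)}{2Q}\Big).\tag{3.5}
$$

If $z'=p$, then $\ell_p=z_{j+1}$. The cutoff equals $1$ wherever $F_R\ne0$, since $R\le Q$.

If $z'\ne p$ and the cutoff is nonzero, then $|t_p|_\infty<2Q$. Let $i$ be the largest index with $z_i\ne p_i$. Then

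$$
|\ell_p(z)|\ge(8Q)^i-2Q\sum_{l=0}^{i-1}(8Q)^l\ge\tfrac57(8Q)^i>R,
$$

so the right side of (3.5) vanishes. This proves the claim.

Apply Lemma 3.1 to the right side of (3.5), with $s=\ell_p/R$. The remaining variables are $z''/R$, $t_p/(2Q)$ and $x$, with lengths $8n/R$, $8n/Q$ and $1$. After summing over $p$, the number of neurons is at most

$$
Cn^{\eta/2}R^j\Big(\frac nR\Big)^{d-1-j}\Big(\frac nQ\Big)^j=\frac{Cn^{d-1+\eta/2}}S.
$$

The inner weights are at most $Cn^{\eta/2}Q^j/R\le Cn^{\eta/2}S$, and the biases are at most $Cn^{\eta/2}SR$. The total output weight is at most $Ch^{2-d}R^{2-d+j}\log n$. For $d\ge3$ we have $j\le d-2$. For $d=2$ the power of $R$ is $R\le S$.

Summing over the $O(\log n)$ scales completes the proof. ∎

**Theorem 3.3.** Let $\eta>0$, let $h$ be sufficiently small, and let $1\le S\le h^{-(d-1)/2}$. Each of Problems (G) and (P) has a solution in $\mathcal M(N,V,W)$ with

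$$
N\le\frac{h^{1-d-\eta}}S,\qquad W\le h^{-1-\eta}S,\qquad V\le\begin{cases}h^{-\eta}S,&d=2,\\ h^{2-d-\eta},&d\ge3.\end{cases}
$$

For any fixed $K$, the same bounds suffice to approximate all entries of $\mathbf B_0^{-1}$ within $h^K$.

*Proof.* Apply Proposition 3.2, with a smaller $\eta$, to each term in Lemma 2.4. After the substitution $z=(x-\mathbf Jy)/h-2nm$, the weights and biases obey the stated bound. This settles (G) and the last assertion.

For (P), approximate $\mathbf B_0^{-1}$ entrywise within $h^3$ and symmetrize, which at most doubles the width. The spectral norm of the error is at most $h^{3-d}$. By (2.1), this is less than half the least eigenvalue of $\mathbf B_0^{-1}$. Hence $\frac12\mathbf B_0^{-1}\preceq\mathbf\Phi\preceq\frac32\mathbf B_0^{-1}$, and (2.1) gives (P). ∎

### 3.2. Lower bounds

Every solution has large numerical rank and responds strongly to low frequencies. For a cutoff $\chi\in C_c^\infty(D)$, write

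$$
\hat\phi_x(\xi)=\sum_{y\in D_h}\phi(x,y)\chi(y)\,e(\xi\cdot y/h).
$$

**Lemma 3.4.** Let $\phi$ solve (G) or (P), with $|\phi|\le V$.

(i) We have $V\ge ch^{2-d}$. Every matrix within $h^3$ of $\mathbf\Phi$ entrywise has rank at least $cn^d$.

(ii) There are a fixed cutoff $\chi$ and probability weights $\pi_x$ on $D_h$ such that

$$
\sum_x\pi_x|\hat\phi_x(\xi)|\ge ch^{2-d}|\xi|^{-2}-V\qquad\text{for }Ch\le|\xi|\le1/\log n.
$$

*Proof.* Fix a closed cube $D'\subset D$. Choose $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$ and $\chi=1$ near $D'$.

*Problem (P).* By (2.1), $\mathbf\Phi\succeq ch^{2-d}\mathbf I$. This gives (i), since the perturbation has spectral norm at most $h^{3-d}$.

For (ii), put $u(y)=\chi(y)e(\xi\cdot y/h)$. Then $|u|^2\ge cn^d$ and $u^*\mathbf Bu\le Ch^{d-2}n^d|\xi|^2$. By the Cauchy–Schwarz inequality,

$$
\sum_x|\hat\phi_x(\xi)|\ge u^*\mathbf\Phi u\ge\frac{\lambda_0}2\,\frac{|u|^4}{u^*\mathbf Bu}\ge cn^dh^{2-d}|\xi|^{-2}.
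$$

Take $\pi$ uniform.

*Problem (G), part (i).* Let $Y=D'\cap Mh\mathbb Z^d$, where $M\ge10$ is a fixed integer. For an array $F$ and $x,y\in Y$, put

$$
(\mathcal DF)(x,y)=\sum_{l=0}^3(-1)^{3-l}\binom3lF\big(x,\,y-(l+1)he_1\big).
$$

Only pairs of distinct nodes occur. By the mean value theorem and Lemma 2.2,

$$
|\mathcal DG(x,x)|\ge ch^{2-d},\qquad |\mathcal DG(x,y)|\le Ch^3|x-y|^{-1-d}\quad(x\ne y),
$$

with constants independent of $M$. The absolute off-diagonal entries in each row therefore sum to at most $Ch^{2-d}M^{-1-d}$.

Let $F$ be within $h^3$ of $\mathbf\Phi$. The absolute row sums of $\mathcal DF-\mathcal DG$ are at most $16h^2\,\#Y\le Ch^{2-d}M^{-d}$. For large $M$, the matrix $\mathcal DF$ is thus strictly diagonally dominant, with diagonal entries at least $ch^{2-d}/2$ in modulus. Hence

$$
\operatorname{rank}F\ge\operatorname{rank}\mathcal DF=\#Y\ge cn^d.
$$

Taking $F=\mathbf\Phi$ also gives $8V\ge ch^{2-d}/2$.

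*Problem (G), part (ii).* Concentrate $\pi$ at a node $x\in D'$. Put $f(z)=g(x,hz)$ and $f_1=(1-\vartheta)f$. By (2.2), both $f-f_1$ and the derivatives of $f_1$ of order $d+1$ have $L^1$ norm $O(h^{2-d}\log n)$. Poisson summation gives

$$
\sum_{z\ne0}f(z)e(-\xi\cdot z)=\sum_{m\in\mathbb Z^d}\hat f_1(\xi+m)=\hat f(\xi)+O(h^{2-d}\log n).
$$

By (2.3), $|\hat f(\xi)|\ge ch^{2-d}|\xi|^{-2}$. Replacing $G$ by $\phi$ changes the sum by at most $n^dh^2=h^{2-d}$. The diagonal term contributes at most $V$. Since $|\xi|^{-2}\ge\log^2n$, part (ii) follows. ∎

In the continuum, the spectrum of a neuron lies on a line. On the grid, that line wraps around the frequency torus and may return near the origin many times. The next lemma shows that the early returns lie in one hyperplane and the later ones carry little mass.

**Lemma 3.5.** Let $\sigma$ have bounded variation on $\mathbb R$, let $\chi\in C_c^\infty((0,1)^d)$, and let $0<\eta<1$. Put $\rho=n^{\eta-1}$ and $U_R=[-1/R,1/R]^d$, where $32d\le R\le1/\rho$.

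For every $w\in\mathbb R^d$ there are a hyperplane $H$ and a function $m\ge0$ with

$$
\int_{U_R}m\le CR^{1-d}\log n
$$

and the following property. For all $b\in\mathbb R$ and all $\xi\in U_R$ with $\operatorname{dist}(\xi,H)>\rho$,

$$
\Big|\sum_{z\in\mathbb Z^d}\sigma(w\cdot z+b)\chi(hz)e(\xi\cdot z)\Big|\le m(\xi).
$$

The constant is independent of $w$.

*Proof.* *Step 1: an integer direction.* For each $z\in\mathbb Z^d\cap[-n,n]^d$, impose $a\cdot z\ge1$ if $w\cdot z>0$, and $a\cdot z=0$ if $w\cdot z=0$. The resulting polyhedron contains a multiple of $w$ and contains no line, so it has a vertex. By Cramer's rule, a positive multiple of the vertex is an integer vector $a$ with $|a|_\infty\le d!\,n^{d-1}$. The forms $a\cdot z$ and $w\cdot z$ order the points of $\mathbb Z^d\cap[0,n]^d$ identically, ties included.

On these points, $\sigma(w\cdot z+b)=f_b(a\cdot z)$. The sequence $f_b$ can be chosen with support in $[-Cn^d,Cn^d]$ and total variation at most $C$. Summation by parts gives

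$$
f_b(t)=\int_{-1/2}^{1/2}c_b(\theta)e(-\theta t)\,d\theta,\qquad |c_b(\theta)|\le C\min\{n^d,|\theta|^{-1}\}.
$$

The sum in the lemma equals

$$
\int_{-1/2}^{1/2}c_b(\theta)X(\xi-\theta a)\,d\theta,\qquad X(\xi)=\sum_z\chi(hz)e(\xi\cdot z).\tag{3.6}
$$

Write $\|\cdot\|$ for the distance to $\mathbb Z^d$. We have $|X(\xi)|\le C_Mn^d(1+n\|\xi\|)^{-M}$ for every $M$. Thus $X$ is bounded in $L^1(\mathbb R^d/\mathbb Z^d)$, and the part of (3.6) with $\|\xi-\theta a\|>\rho$ is $O(\log n)$. In the remaining part,

$$
\theta a=q+r,\qquad q\in\mathbb Z^d,\quad |r-\xi|\le\rho,\quad |r|_\infty\le2/R.\tag{3.7}
$$

*Step 2: early returns.* Put $L=\lfloor R/(16d)\rfloor$ and $\mathcal K=\mathbb Z^d\cap[-L,L]^d$. Let $k_1$ minimize $|k\cdot a|$ over $\mathcal K\setminus\{0\}$, and let $k_2$ minimize it over $\mathcal K\setminus\mathbb Rk_1$. Set $\mu=|k_2\cdot a|\le Cn^d$. Choose a nonzero $v\in\operatorname{span}(k_1,k_2)$ with $v\cdot a=0$, and let $H=v^\perp$.

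Suppose that (3.7) holds and $|\theta|\mu\le\frac12$. Then $|k_i\cdot q|\le\frac12+\frac18$ for $i=1,2$. Both numbers are integers, so both vanish. Hence $v\cdot r=\theta\,v\cdot a-v\cdot q=0$, and $\operatorname{dist}(\xi,H)\le\rho$. This is excluded, so only $|\theta|\mu>\frac12$ remains. If $\mu=0$, we are done with $m=C\log n$.

*Step 3: late returns.* Let $\Theta=\{\theta:\theta a\in\mathbb Z^d+[-2/R,2/R]^d\}$. We claim that

$$
|\Theta\cap[-2T,2T]|\le CTR^{1-d}\qquad\text{for }T\ge1/(2\mu).\tag{3.8}
$$

Consider the nonnegative functions

$$
\Lambda(\xi)=\prod_{i=1}^d\Big|\frac1{L+1}\sum_{l=0}^Le(l\xi_i)\Big|^2,\qquad \Psi(\theta)=\Big(\frac{\sin(\pi\theta/4T)}{\pi\theta/4T}\Big)^2.
$$

On $\Theta\cap[-2T,2T]$ we have $\Psi(\theta)\Lambda(\theta a)\ge c$. The Fourier coefficients of $\Lambda$ are supported in $\mathcal K$ and bounded by $(L+1)^{-d}$. The transform $\hat\Psi$ is bounded by $4T$ and supported in $[-\mu/2,\mu/2]$. Therefore

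$$
\int_{\mathbb R}\Psi(\theta)\Lambda(\theta a)\,d\theta\le\frac{4T}{(L+1)^d}\,\#\{k\in\mathcal K:|k\cdot a|<\mu\}.
$$

By the choice of $k_2$, all these $k$ lie on $\mathbb Rk_1$, so there are at most $2L+1$ of them. This proves (3.8).

Finally, set

$$
m(\xi)=C\log n+C\int_{\theta\in\Theta,\ 1/(2\mu)<|\theta|\le1/2}|X(\xi-\theta a)|\,\frac{d\theta}{|\theta|}.
$$

Integrate in $\xi$ first, and then use (3.8) on each of the $O(\log n)$ dyadic ranges of $\theta$. This gives the required bound on $\int_{U_R}m$. ∎

**Theorem 3.6.** Fix $\eta,K'>0$ and let $h$ be sufficiently small. Suppose that $\phi\in\mathcal M(N,V,W)$ solves (G) or (P).

(i) With no restriction on $W$,

$$
V\ge ch^{2-d},\qquad NV\ge h^{1-d+\eta}.
$$

This remains true if $\tanh$ is replaced by any fixed activation of bounded variation.

(ii) If $V\le h^{-K'}$, then

$$
NW\ge\frac{c\,h^{-d}}{\log(1/h)},\qquad W\ge\frac{c\,h^{-1}}{\log(1/h)}.
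$$

*Proof.* (i) Normalize $|\sigma|\le1$ and assume $\eta<\frac13$. The first bound is Lemma 3.4(i). If $N>n^{1-3\eta}$, it already gives $NV\ge ch^{1-d+3\eta}$.

Otherwise, put $\rho=n^{\eta-1}$ and $R=c_1/(N\rho)$ for a small constant $c_1$. Then $n^\eta\le R\le1/\rho$. Apply Lemma 3.5 to each vector $hw_i$, obtaining $H_i$ and $m_i$. These do not depend on $x$, because $v_i\cdot x$ is absorbed in the bias.

The $\rho$-neighborhoods of the $H_i$ cover a volume at most $CN\rho R^{1-d}=Cc_1R^{-d}$ in $U_R$. For small $c_1$, they leave uncovered a set $U\subset U_R\setminus U_{2R}$ with $|U|\ge R^{-d}$. On $U$, Lemmas 3.4(ii) and 3.5 give

$$
ch^{2-d}R^2\le V+\sum_i|c_i|\,m_i(\xi).
$$

Averaging over $U$ yields $h^{2-d}R^2\le CVR\log n$. Hence

$$
NV\ge \frac{c\,h^{2-d}n^{1-\eta}}{\log n}.
$$

Replacing $\eta$ by $\eta/4$ proves (i).

(ii) The function $\tanh$ is holomorphic and bounded in $|\operatorname{Im}t|\le1$. Its Taylor polynomial of degree $r$ about any real point therefore has error at most $C2^{-r}$ within distance $\frac12$. Choose $r=O(\log n)$ with $CV2^{-r}\le h^3$.

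Partition the range of $w_i\cdot y$ into $O(W)$ unit intervals $I$, with midpoints $t_I$. Replace the $i$-th neuron by

$$
\sum_I\sum_{l=0}^r\frac{\tanh^{(l)}(v_i\cdot x+b_i+t_I)}{l!}\,(w_i\cdot y-t_I)^l\,\mathbf 1_I(w_i\cdot y).
$$

The resulting matrix is within $h^3$ of $\mathbf\Phi$ and has rank at most $CNW\log n$.

Alternatively, partition the range of $y$ into $O(W^d)$ cubes of side at most $1/(dW)$, and expand all neurons about their centers. On each cube the result is a polynomial in $y$ of degree $r$, so the rank is at most $C(W\log n)^d$.

Lemma 3.4(i), applied to these two matrices, gives the two bounds. ∎

### 3.3. Scaling exponents and solution error

For either problem, let $N_h(\alpha,\beta)$ be the least width of a solution with $V=h^\alpha$ and $W=h^{-\beta}$, where $\beta\ge0$. By Theorem 3.6, no solution exists for small $h$ if $\alpha>2-d$ or $\beta<1$. The choice $(\alpha,\beta)=(2-d,1)$ of [10] is thus the corner of the feasible region, up to arbitrarily small changes of the exponents.

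**Corollary 3.7.** Let $\alpha\le2-d$, $\beta\ge1$ and $\nu=\max\{d-\beta,\ \alpha+d-1\}$. For every $\eta>0$ and all sufficiently small $h$,

$$
h^{-\nu+2\eta}\le N_h(\alpha-\eta,\beta+\eta)\le h^{-\max\{\nu,(d-1)/2\}-\eta}.
$$

Moreover, let $d=2$, require $|c_i|\le1$ for each $i$, and leave the inner weights unrestricted. Then the least width of a solution of (G) or (P) is $h^{-1/2+o(1)}$.

*Proof.* The lower bound is Theorem 3.6. For the upper bound, use Theorem 3.3 with $S=h^{-s}$, where $s=d-1-\max\{\nu,(d-1)/2\}$. Then $0\le s\le(d-1)/2$ and $1+s\le\beta$. When $d=2$, we also have $s\le-\alpha$.

For the last assertion, $V\le N$, so Theorem 3.6(i) gives $N^2\ge h^{-1+\eta}$. Conversely, take $S=h^{-1/2}$ in Theorem 3.3 and split the $i$-th neuron into $\lceil|c_i|\rceil$ equal copies. The new width is at most $N+V\le2h^{-1/2-\eta}$. ∎

The two bounds match in the following ranges, always with $\alpha\le2-d$ and $\beta\ge1$.

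| Dimension | Range | Optimal width exponent |
|---|---|---|
| $d=2$ | $\beta\le\frac32$ or $\alpha\ge-\frac12$ | $\max\{2-\beta,\ 1+\alpha\}$ |
| $d=3$ | $\beta\le2$ or $\alpha=-1$ | $\max\{3-\beta,\ 1\}$ |
| $d\ge4$ | $\beta\le\frac{d+1}2$ | $d-\beta$ |

In the plane, steepness and amplitude must grow together. The exponent falls from $1$ to $\frac12$ along the line $\alpha=1-\beta$, and moving only one of the two parameters away from $(0,1)$ gains nothing. For $d\ge3$, steepness alone gives the full saving.

The nodal network also yields a solver that satisfies the boundary condition exactly.

**Corollary 3.8.** Let $\Omega=(0,1)^d$, $\mathbf A=\mathbf I$ and $\eta>0$. Let $\varphi_x$ be the nodal basis of linear elements. For small $h$, there is a tanh network $\phi$ with polynomially bounded weights and at most $h^{-(d-1)/2-\eta}$ neurons with the following property. For every $f\in L^2(\Omega)$, the function

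$$
u_\phi=\sum_{x,y\in\Omega_h}\phi(x,y)\,(f,\varphi_y)\,\varphi_x\in H_0^1(\Omega)
$$

satisfies $\|\mathcal L^{-1}f-u_\phi\|_{H^1}\le Ch\|f\|_{L^2}$.

*Proof.* Use Theorem 3.3 with $S=h^{-(d-1)/2}$ to approximate $\mathbf B_0^{-1}$ entrywise within $h^2$. The nodal values of $u_\phi$ then differ from those of the Galerkin solution $u_h$ by at most $h^2\|f\|_{L^1}$. Hence $\|u_\phi-u_h\|_{H^1}\le Ch\|f\|_{L^2}$.

The cube is convex, so $\|\mathcal L^{-1}f\|_{H^2}\le C\|f\|_{L^2}$ [9]. The standard estimate $\|\mathcal L^{-1}f-u_h\|_{H^1}\le Ch\|\mathcal L^{-1}f\|_{H^2}$ [4] finishes the proof. ∎

With $h=\varepsilon$, this is the order of accuracy considered in [10], now with $\varepsilon^{-(d-1)/2-\eta}$ neurons, $L^2$ data and no Barron hypothesis. The comparison is limited to the Poisson problem on the cube, and our network is used through its nodal values.

**Remark 3.9.** Used directly as an integral kernel, no network of this width has this accuracy. Suppose that $\int\phi(\cdot,y)f(y)\,dy$ satisfies the estimate of Corollary 3.8 for all $f\in L^2$. This function and its derivatives are sums of $N$ ridge functions with directions $v_i$.

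Fix a ball $B$ with $\overline B\subset\Omega$. Every $g\in H^1(B)$ equals $\sum_l\partial_lu_l$ on $B$, with $u_l$ compactly supported in $\Omega$ and $\|u_l\|_{H^2}\le C\|g\|_{H^1}$. To see this, cut off the gradient of the Newtonian potential of an extension of $g$. Taking $f=-\Delta u_l$ shows that $g$ is within $Ch\|g\|_{H^1}$ in $L^2(B)$ of a sum of $N$ ridge functions. Maiorov's lower bound for the worst-case error is $cN^{-1/(d-1)}$ ([13]; see also [8, Theorem 1.1]). Hence $N\ge ch^{1-d}$.

## 4. Conclusion

For Problems (G) and (P), steep neurons reduce the width exponent from $d-1$ to $(d-1)/2$. Throughout that interval, and among networks with polynomially bounded output weights, the construction uses the least possible steepness and amplitude exponents.

We have not determined the optimal width when $\max\{d-\beta,\alpha+d-1\}<(d-1)/2$. In particular, we do not know whether much larger output weights can beat $h^{-1/2}$ in the plane.

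The construction relies on the arithmetic of a uniform grid and gives no accuracy for $\phi$ between the nodes. Unstructured meshes, nodal values near curved boundaries, and whether training can find these networks are not addressed here.
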